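# Replacing one-step-delayed communication by discontinuous feedback in input-coupled recurrent neural network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of recurrent neural network models with bounded local data, injective smooth activations, and an input term bounded away from zero in every coupling. We prove that any exponentially stabilising distributed controller, whose messages follow the couplings with one step of delay, can be replaced by a decentralised controller that uses only the local state and a common clock. On a bounded product set of initial states, the new controller reproduces the distributed trajectory from a nearby initial state to any prescribed accuracy. It preserves constraints that hold with a margin and gives exponential input-to-state stability for small disturbances. The couplings need not be weak, and the constants, although very large, do not depend on the number $M$ of subsystems. The controller is discontinuous, and in general it must be: on a family of linear networks in this class, every continuous decentralised controller amplifies some initial state by a factor of at least $M/8$.

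## I. INTRODUCTION

Large interconnected plants are usually operated by one controller per subsystem. The architecture is distributed if these controllers exchange messages, and decentralised if they do not [1].

In model predictive control (MPC), decentralised schemes commonly treat the couplings as disturbances and confine their effect to invariant tubes [2]. Ravasio, Farina and Ballarino [3] recently developed such a scheme for input-coupled recurrent neural network (RNN) models. Since the tubes must fit inside the constraints, the admissible coupling strength is limited. Distributed schemes reduce the uncertainty by announcing planned trajectories to the neighbours [4], [5]. This raises a basic question: how much of the advantage of distributed control is really due to the messages?

It has long been known that controllers can signal through the plant [6]. Bismut [7] and Sandell and Athans [8] observed that an exactly observed control value can carry data in its low-order digits. For a single linear plant, fixed modes [9] and their removal by periodic feedback [10], [11] determine when decentralised stabilisation is possible, and the associated information flows are studied in [12], [13]. To our knowledge, these results do not provide gains and noise margins that remain uniform as the network grows. Such uniformity is a separate requirement [14], which familiar control laws can fail [15].

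This work answers the question for RNN networks in which every coupling has an input term, and for messages that travel one coupling per step. Under Assumption 1 below, we prove two results.

1. *The messages can be removed.* Any exponentially stabilising distributed controller can be emulated by a decentralised one, with arbitrarily small loss and with robustness bounds independent of $M$. The subsystems may also be coupled through their states, a case left for future work in [3].
2. *Continuity cannot in general be kept.* There are linear networks for which bounds independent of $M$ are achieved by discontinuous decentralised controllers and by no continuous ones, whatever their memory or time dependence.

The first result rests on a code that works at all amplitudes at once, while every subsystem simultaneously controls and transmits. It combines the idea of [7], [8] with modulo precoding [16], [17] and the digit-level view of interference [18]. The second follows by applying the Borsuk–Ulam theorem repeatedly along a butterfly network. Both concern what is achievable in principle, and the noise margins obtained are too small for direct practical use.

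Section II introduces the model and Section III states the main results. Section IV constructs the controller, Section V describes the butterfly example, and Section VI concludes. The proofs are collected in the Appendix.

### Preliminaries

The maximum norm of a vector and the induced matrix norm are denoted by $|\cdot|$. For a sequence $w$, we write $\|w\|=\sup_k|w(k)|$ and $w(0{:}k)=(w(0),\dots,w(k))$. We use two classical facts.

*McShane's theorem* [19]. A real $\Gamma$-Lipschitz function on a subset of a metric space has a $\Gamma$-Lipschitz extension to the whole space.

*The Borsuk–Ulam theorem* [20, §4]. If $\Omega\subset\mathbb R^2$ is open and bounded, $0\in\Omega$ and $\Omega=-\Omega$, then every odd continuous function $\partial\Omega\to\mathbb R$ has a zero.

## II. PROBLEM STATEMENT

### A. Plant model

Subsystem $i\in\{1,\dots,M\}$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$, disturbance $w_i$, and neighbour set $\mathcal N_i\not\ni i$. Its dynamics is

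$$
x_i(k+1)=f_i\Big(A_{ii}x_i(k)+B_{ii}u_i(k)+\sum_{j\in\mathcal N_i}\big(A_{ij}x_j(k)+B_{ij}u_j(k)\big)+w_i(k)\Big).\tag{1}
$$

The input-coupled model of [3] corresponds to $A_{ij}=0$ for $j\ne i$. The variables and the $f_i$ are shifted so that the target equilibrium is the origin. We call $i$ a *receiver* of $j$ if $j\in\mathcal N_i$.

**Assumption 1.** There is an integer $L\ge2$ such that:

- (i) every subsystem has at most $L$ states, $L$ inputs, $L$ neighbours and $L$ receivers, and all matrices in (1) have norm at most $L$;
- (ii) $|B_{ij}|\ge 1/L$ for all $j\in\mathcal N_i$;
- (iii) $f_i$ is injective and $L$-Lipschitz, and $|f_i(z)-F_iz|\le L|z|^2$ for some matrix $F_i$ and all $z$.

Any mixture of tanh, logistic and identity activations satisfies (iii). The ReLU does not. Since $L$ is arbitrary, the couplings need not be weak.

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w$ be the collective variables, and let $\zeta=(x,u)$. With the corresponding block matrices, the *linearised plant* is $x(k+1)=F(Ax(k)+Bu(k))$.

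### B. Controller classes

**Definition 1.** A controller is *decentralised* if $u_i(k)=\kappa_{i,k}(x_i(0{:}k))$ for some maps $\kappa_{i,k}$. It is *continuous* if all these maps are continuous, and *$T$-periodic* if it erases its memory and restarts every $T$ steps.

**Definition 2.** A controller is *distributed* if each subsystem $i$ computes at time $k$ both $u_i(k)$ and a message. These are arbitrary functions of $k$, of $x_i(0{:}k)$, and of the messages computed by the subsystems $j\in\mathcal N_i$ before time $k$.

Both classes may use the model offline. Definition 2 includes non-iterative distributed MPC schemes that transmit along the couplings for use at the next step, provided that their initialisation uses only local measurements. It excludes several exchanges within one sampling period.

Let $d(j,i)$ be the length of a shortest path from $j$ to $i$, where each step goes from a subsystem to one of its receivers. The next notion is the cone causality of [21].

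**Definition 3.** A *cone policy* of horizon $T$ is a collection of maps $\pi_0,\dots,\pi_{T-1}$, from a product subset of $\mathbb R^n$ containing $0$ to $\mathbb R^m$, such that $\pi_k(0)=0$ and block $i$ of $\pi_k(\xi)$ depends only on the $\xi_j$ with $d(j,i)\le k$.

We denote by $x^\pi(k;\xi)$ the undisturbed solution of (1) with $x(0)=\xi$ and $u(k)=\pi_k(\xi)$. We also set

$$\Lambda=4L^4,\qquad D_T=L(L+1)^T .$$

The collective dynamics is $\Lambda$-Lipschitz in each of $x$, $u$ and $w$. For each $i$, the subsystems $j$ with $d(j,i)\le T$ have at most $D_T$ states in total.

### C. The proposed strategy

Since $f_i$ is injective, at time $k+1$ subsystem $i$ can compute

$$
\psi_i(k)=f_i^{-1}(x_i(k+1))-A_{ii}x_i(k)-B_{ii}u_i(k)=\sum_{j\in\mathcal N_i}\big(A_{ij}x_j(k)+B_{ij}u_j(k)\big)+w_i(k).\tag{2}
$$

Each subsystem will perturb its intended input slightly, so that all its receivers can extract a message from (2). The difficulty is that (2) is a noisy sum of terms with unknown and unrelated amplitudes, and that one input may have to serve several receivers.

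## III. MAIN RESULTS

### A. Removing the messages

**Theorem 1.** Let Assumption 1 hold. Let $\mathbb X=\prod_i\mathbb X_i$ be a neighbourhood of the origin contained in $\{|x|\le R\}$. Suppose that the undisturbed closed-loop trajectories $\zeta^{\rm d}(k;\xi)$ of a distributed controller satisfy, for some $c_0\ge 1$ and $\lambda\in(0,1)$,

$$|\zeta^{\rm d}(k;\xi)|\le c_0\lambda^k|\xi|\qquad\text{for all initial states }\xi\in\mathbb X\text{ and all }k\ge0.\tag{3}$$

Fix $\mu\in(\lambda,1)$ and $\varepsilon>0$. Then there exist $C,\bar w>0$, depending only on $(L,R,c_0,\lambda,\mu,\varepsilon)$, and a decentralised controller such that, whenever $x(0)\in\mathbb X$ and $\|w\|\le\bar w$:

(i) for all $k\ge0$,
$$|\zeta(k)|\le C\mu^k|x(0)|+C\|w\|;\tag{4}$$

(ii) there is $\xi\in\mathbb X$ with $|\xi-x(0)|\le\varepsilon$ such that, for all $k\ge0$,
$$|\zeta(k)-\zeta^{\rm d}(k;\xi)|\le\varepsilon\mu^k+C\|w\|.\tag{5}$$

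If the $f_i$ are linear, there is also a periodic decentralised controller that satisfies (4) for all $x(0)\in\mathbb R^n$ and all bounded $w$.

The distributed controller need not be continuous or robust, which matters because nonlinear MPC laws may be neither. This is also why (5) refers to a nearby initial state.

Suppose that the closed ball of radius $2\varepsilon$ around every $\zeta^{\rm d}(k;\xi)$ satisfies given state and input constraints. By (5), the decentralised controller satisfies them for all $x(0)\in\mathbb X$ whenever $\|w\|\le\min\{\bar w,\varepsilon/C\}$. The required tightening is therefore arbitrarily small, whatever the coupling strength. For $w=0$, each local cost $\sum_k|\zeta_i(k)|^2$ differs from that of $\zeta^{\rm d}(\cdot\,;\xi)$ by at most $\varepsilon(2c_0R+\varepsilon)/(1-\mu^2)$.

### B. The need for discontinuity

**Theorem 2.** There is a sequence of input-coupled plants with identity activations, $n_i,m_i\le2$ and $M\to\infty$, satisfying Assumption 1 with a common $L$, such that:

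(i) each plant has a periodic decentralised controller satisfying (4) for all $x(0)$ and all bounded $w$, with $C$ and $\mu<1$ independent of $M$;

(ii) for each plant, each continuous decentralised controller and each $r>0$, some initial state with $|x(0)|\le r$ gives $\sup_k|x(k)|\ge Mr/8$ with $w=0$.

Under the constraint $|x|\le1$, continuous decentralised controllers thus cannot handle any centred cube of initial states of radius larger than $8/M$. Discontinuous ones handle a cube of fixed size.

## IV. SYNTHESIS OF THE DECENTRALISED CONTROLLER

Assumption 1 holds throughout this section.

### A. Signalling through the couplings

Consider one time step. Subsystem $j$ has a state $x_j$, an intended input $v_j$ and a message $z_j\in\mathbb R^D$. Let $\rho_j=\max\{|x_j|,|v_j|,|z_j|\}$.

**Proposition 3.** For each $\eta\in(0,1]$ there exist $C_\eta\ge1$, depending only on $(L,D,\eta)$, encoders $(x_j,v_j,z_j)\mapsto u_j$, and decoders $\psi_i\mapsto\hat z_{ij}$ for $j\in\mathcal N_i$, such that for all data and all disturbances

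$$|u_j-v_j|\le\eta\rho_j,\qquad |\hat z_{ij}-z_j|\le\eta\rho_j+C_\eta|w_i|.\tag{6}$$

The error bound does not depend on the amplitudes of the other senders. Relaying the initial data with this code implements any Lipschitz cone policy without additional delay.

**Proposition 4.** Let $\pi$ be a cone policy of horizon $T$ on $\mathbb R^n$ whose maps are $\Gamma$-Lipschitz, with $\Gamma\ge1$, and let $\epsilon\in(0,1]$. Suppose that each subsystem computes a vector $\xi_i\in\mathbb R^{n_i}$ from $x_i(0)$. There is a decentralised controller such that $|x(k)-x^\pi(k;\xi)|$ for $k\le T$, and $|u(k)-\pi_k(\xi)|$ for $k<T$, are at most

$$2\Lambda^T|x(0)-\xi|+\epsilon|\xi|+C\|w\|,\tag{7}$$

where $C$ depends only on $(L,T,\Gamma,\epsilon)$.

### B. Terminal controller

Let $\Sigma=\{-1,0,1\}^n$ and consider the following problem.

$\mathrm{LP}(T,\gamma,\vartheta)$: find a cone policy $\pi^0$ of horizon $T$ on $\Sigma$, with $|\pi^0_k|\le\gamma$, that steers the linearised plant from every $\sigma\in\Sigma$ to $|x(T)|\le\vartheta$.

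Each $x_i(T)$ depends on at most $D_T$ entries of $\sigma$. For fixed $L$ and $T$, this is therefore a linear feasibility problem with $O(M)$ variables and constraints.

**Proposition 5.** Let $\mathrm{LP}(T,\gamma,\vartheta)$ be feasible, and let $\nu\in(0,1)$ satisfy $\vartheta<\nu^T$. There are $C_{\rm f},r_{\rm f},w_{\rm f}>0$, depending only on $(L,T,\gamma,\vartheta,\nu)$, and a $T$-periodic decentralised controller such that

$$|\zeta(k)|\le C_{\rm f}\nu^k|x(0)|+C_{\rm f}\|w\|\tag{8}$$

whenever $|x(0)|\le r_{\rm f}$ and $\|w\|\le w_{\rm f}$. If the $f_i$ are linear, these two restrictions can be dropped.

**Corollary 6.** For a family of plants satisfying Assumption 1 with a common $L$, the following are equivalent.

- (a) There are $C,r,\bar w>0$ and $\mu\in(0,1)$ such that each plant has a decentralised controller satisfying (4) for $|x(0)|\le r$ and $\|w\|\le\bar w$.
- (b) There are $T$ and $\gamma$ such that $\mathrm{LP}(T,\gamma,1/2)$ is feasible for each plant.

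Convexity is familiar when controllers communicate as fast as the plant propagates signals [21], [22]. Corollary 6 gives an exact convex condition when they do not communicate at all.

### C. Offline design procedure

*Step 1.* Solve $\mathrm{LP}(T,\gamma,\vartheta)$ and build the terminal controller of Proposition 5.

*Step 2.* Grid each $\mathbb X_i$ and record the inputs of the distributed controller from the grid points, over a horizon $H$ long enough to approach the origin. Each recorded input depends only on subsystems within distance $H$.

*Step 3.* Implement the recorded policy by Proposition 4, and switch to the terminal controller at time $H$.

The parameters are specified in the proof of Theorem 1.

## V. CASE STUDY

This section describes the plants of Theorem 2.

### A. Modelling

Let $a=256$, $b=1/(4a^2)$ and $N\ge1$. The plant consists of cells $(\ell,\omega)$, with layer $\ell\in\{0,\dots,N\}$ and address $\omega\in\{0,1\}^N$. Each cell $c$ has two outgoing links, $(c,+)$ and $(c,-)$.

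For $\ell\ge1$, the parents of $(\ell,\omega)$ are the two cells of layer $\ell-1$ whose addresses agree with $\omega$ outside position $\ell$. The cell receives their $+$ links if $\omega_\ell=0$, and their $-$ links otherwise. We call these incoming links $e_1,e_2$. Two properties will be used.

- Every link leaving a layer $\ell<N$ enters exactly one cell.
- The two parents of a cell in layer $\ell$ have no common ancestor, since their ancestors' addresses differ in position $\ell$.

Each cell contains two subsystems. The *store* has state $x_c\in\mathbb R^2$ and input $s_c\in\mathbb R$. The *actuator* has state $\tilde x_c\in\mathbb R$ and input $v_c\in\mathbb R^2$. Their undisturbed dynamics is

$$
x_c(k+1)=ax_c(k)+v_c(k)-b\begin{bmatrix}y_{e_1}(k)\\y_{e_2}(k)\end{bmatrix},\qquad \tilde x_c(k+1)=s_c(k),\qquad y_{(c,\pm)}=v_c^{(1)}\pm v_c^{(2)}.\tag{9}
$$

The term in $b$ is absent in layer $0$. There are $M=2(N+1)2^N$ subsystems, and Assumption 1 holds with $L=4a^2$. The store sees two unstable states, but can influence its actuator only through one scalar.

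### B. Control

Consider the distributed controller in which each store applies $s_c=0$ and sends $x_c(k)$ to its actuator. The actuator applies

$$v_c(0)=0,\qquad v_c(k)=-a\big(ax_c(k-1)+v_c(k-1)\big),\quad k\ge1.$$

Let $d_c=-b\,[y_{e_1},y_{e_2}]^\top$, with $d_c=0$ in layer $0$. Substitution gives $v_c(1)=-a^2x_c(0)$ and, for $k\ge2$,

$$v_c(k)=-a^2d_c(k-2),\qquad x_c(k)=ad_c(k-2)+d_c(k-1).$$

Hence $\max_c|v_c(k)|\le\frac12\max_c|v_c(k-2)|$. It follows that (3) holds with $\lambda=2^{-1/2}$ and with $c_0$ independent of $N$.

Each single plant is also stabilised by a linear $3$-periodic decentralised law. The store applies the two entries of $x_c(0)$ as $s_c(0)$ and $s_c(1)$, the actuator applies $v_c(2)=-a^3x_c(0)$, and the other inputs in the period are zero. One further layer is cleared in each period, but the transient grows with $N$.

The difference lies in the time spent per layer. A deviation is multiplied by $b$ when it is passed to the next layer, and by $a$ at each step. Two steps per layer are affordable, since $2a^2b<1$. The Appendix shows that continuous controllers need at least $5/2$ steps per layer on average, and $a^{5/2}b=4$.

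## VI. CONCLUSIONS

Under Assumption 1, one-step-delayed messages along the couplings can be removed from an exponentially stabilising controller, with arbitrarily small nominal loss and with robustness bounds independent of the network size. This can fail if the feedback is required to be continuous, even for linear plants. The best attainable disturbance gain remains unknown, as does the case of couplings without an input term. It is also open whether the separation in Theorem 2 occurs on lattices.

## APPENDIX

### A. Proof of the main results

*Proof of Theorem 1.* The proof has three steps.

**1. Cone structure.** Let $w=0$ and $x(0)=\xi$. Under a distributed controller, $x_i(k)$, $u_i(k)$ and the message of $i$ at time $k$ depend only on the $\xi_j$ with $d(j,i)\le k$. This follows by induction on $k$ from (1) and Definition 2. By (3), $u^{\rm d}(k;0)=0$. Thus the maps $u^{\rm d}(k;\cdot)$ form a cone policy on $\mathbb X$ for every horizon.

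**2. Terminal phase.** Fix any $T$. For small $\delta>0$ we have $\delta\Sigma\subset\mathbb X$, and $|\zeta^{\rm d}(k;\delta\sigma)|/\delta\le c_0\lambda^k$ for $\sigma\in\Sigma$. Choose a sequence $\delta\to0$ along which $\zeta^{\rm d}(k;\delta\sigma)/\delta$ converges for all $\sigma\in\Sigma$ and $k\le T$. By Assumption 1-(iii), the limits are trajectories of the linearised plant. Their inputs form a cone policy. Hence

$$\mathrm{LP}(T,c_0,c_0\lambda^T)\text{ is feasible for every }T.\tag{10}$$

Set $\nu=(\lambda+\mu)/2$, and take the least $T$ with $c_0\lambda^T<\nu^T$. Proposition 5 provides a terminal controller and constants $C_{\rm f},r_{\rm f},w_{\rm f}$.

**3. Transient phase.** Take the least $H\ge1$ such that $\varepsilon_1=c_0R\lambda^H$ satisfies

$$\varepsilon_1\le r_{\rm f}/4,\qquad (2C_{\rm f}+1)\varepsilon_1\le\varepsilon\mu^H.\tag{11}$$

Let $\delta=\varepsilon_1/(4\Lambda^H)$. Let $\mathbb G_i$ be a maximal $\delta$-separated subset of $\mathbb X_i$ containing $0$. It is finite because $\mathbb X_i$ is bounded. Subsystem $i$ selects a point $\xi_i\in\mathbb G_i$ nearest to $x_i(0)$. Then $\xi\in\mathbb X$ and

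$$|\xi-x(0)|\le\min\{\delta,|x(0)|\}\le\varepsilon.\tag{12}$$

On $\prod_i\mathbb G_i$, each entry of $u_i^{\rm d}(k;\cdot)$ is bounded by $c_0R$. It is therefore $(2c_0R/\delta)$-Lipschitz as a function of the blocks $\xi_j$ with $d(j,i)\le k$. Extend it in these variables by McShane's theorem. This gives a Lipschitz cone policy of horizon $H$ on $\mathbb R^n$ that agrees with $u^{\rm d}$ on the grid.

Apply Proposition 4 with $\epsilon=\min\{1,\varepsilon_1/(2R)\}$, and call its constant $C_1$. By (7) and (12),

$$|\zeta(k)-\zeta^{\rm d}(k;\xi)|\le\varepsilon_1+C_1\|w\|,\qquad k<H,$$

and the same bound holds for the states at time $H$. By (11), this proves (5) for $k<H$.

Set $\bar w=\min\{w_{\rm f},r_{\rm f}/(2C_1)\}$. Then $|x(H)|\le2\varepsilon_1+C_1\|w\|\le r_{\rm f}$, so the terminal controller can take over. For $k\ge H$, (3) and (8) give

$$|\zeta(k)-\zeta^{\rm d}(k;\xi)|\le(2C_{\rm f}+1)\varepsilon_1\nu^{k-H}+C_{\rm f}(C_1+1)\|w\|.$$

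Together with (11), this completes the proof of (5).

By (12), $|\xi|\le2|x(0)|$. Hence (3) and (7) bound $|\zeta(k)|$ for $k<H$, and $|x(H)|$, by $(2c_0+2\Lambda^H+2)|x(0)|+C_1\|w\|$. Combining this with (8) gives (4). For linear $f_i$, the terminal controller alone proves the last claim. $\square$

*Proof of Theorem 2.* Item (i) follows from Theorem 1 and the distributed controller of Section V-B.

For (ii), fix a continuous decentralised controller and $r>0$, and let $w=0$. Let $\xi$ collect the initial states of the stores in layer $0$, with $|\xi|\le r$. All other initial states are zero. Define linear functions of $\xi$ by

$$z_{(c,\pm)}=\xi_c^{(1)}\pm\xi_c^{(2)}\ \text{ in layer }0,\qquad z_{(c,\pm)}=z_{e_1}\pm z_{e_2}\ \text{ otherwise}.$$

Both $z_e(\xi)$ and $y_e(k;\xi)$ depend only on the entries of $\xi$ upstream of the link $e$.

For an integer $\tau\ge0$, call $e$ *$\tau$-blind* if the following holds. For every $\epsilon>0$ there is a continuous path $\gamma:[0,1]\to\{|\xi|\le r\}$, supported on the entries upstream of $e$, such that $\gamma(0)=0$, $|z_e(\gamma(1))|\ge r$, and

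$$|y_e(k;\gamma(t))-y_e(k;-\gamma(t))|<\epsilon\qquad\text{for all }t\in[0,1],\ 0\le k<\tau.\tag{13}$$

Every link leaving layer $0$ is $0$-blind. The proof now has four steps.

**1. Crossing a cell takes two steps.** Consider a cell $c$ outside layer $0$. By (9) and induction on $k$, $s_c(k)$ is a continuous function of $(y_{e_1},y_{e_2})(0{:}k-1)$, and $v_c(k)$ is a continuous function of $s_c(0{:}k-1)$. These histories range over compact sets, so both dependences are uniformly continuous.

Suppose that one incoming link is $\tau$-blind, and use its paths. The other incoming signal is the same for $\gamma(t)$ and $-\gamma(t)$, because its upstream entries are zero. By uniform continuity, the two histories $s_c(0{:}\tau)$ can be made arbitrarily close, uniformly in $t$, and so can the two histories $v_c(0{:}\tau+1)$. Also, $|z_{(c,\pm)}(\gamma(1))|\ge r$. Hence both outgoing links are $(\tau+2)$-blind.

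**2. A tie costs one more step.** Suppose that both incoming links are $\tau$-blind. We show that one outgoing link is $(\tau+3)$-blind.

Given $\epsilon$, choose $\epsilon'>0$ such that two histories $s_c(0{:}\tau+1)$ closer than $\epsilon'$ give outgoing signals closer than $\epsilon$ at all times $k\le\tau+2$. Take paths $\gamma_1,\gamma_2$ for the incoming links, extend them to $[-1,1]$ by $\gamma_j(-t)=-\gamma_j(t)$, and set

$$\Xi(t)=\gamma_1(t_1)+\gamma_2(t_2),\qquad t\in[-1,1]^2.$$

The supports are disjoint, so $|\Xi|\le r$. If the tolerances of $\gamma_1,\gamma_2$ are small enough, the histories $s_c(0{:}\tau)$ for $\Xi(t)$ and $-\Xi(t)$ are closer than $\epsilon'$ for all $t$. The function

$$g(t)=s_c(\tau+1;\Xi(t))-s_c(\tau+1;-\Xi(t))$$

is odd and continuous.

Let $\Omega$ be the path component of $0$ in $\{t\in[-1,1]^2:|g(t)|<\epsilon'\}$. Suppose that $\Omega$ does not meet the boundary of the square. Then it is a bounded, open, symmetric neighbourhood of $0$ with $|g|=\epsilon'$ on $\partial\Omega$. This contradicts the Borsuk–Ulam theorem.

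Therefore some path in $\Omega$ joins $0$ to the boundary of the square. Its image under $\Xi$ satisfies (13) for both outgoing links, with $\tau+3$ in place of $\tau$. At its endpoint $|t_1|=1$ or $|t_2|=1$, so

$$\max_\pm|z_{e_1}\pm z_{e_2}|=|z_{e_1}|+|z_{e_2}|\ge r.$$

One of the two signs works for arbitrarily small $\epsilon$, and hence for all $\epsilon$. The corresponding link is $(\tau+3)$-blind.

**3. Averaging.** We label each link $e$ by an integer $\tau_e$ such that $e$ is $\tau_e$-blind, starting from $0$ in layer $0$. If the incoming labels of a cell differ, both outgoing links receive their maximum plus $2$. If both equal $\tau$, the outgoing links receive $\tau+2$ and $\tau+3$. In either case,

$$\tau_{(c,+)}+\tau_{(c,-)}\ge\tau_{e_1}+\tau_{e_2}+5.$$

The mean label thus increases by at least $5/2$ per layer. Some link $e^*$ leaving layer $N$ is therefore $\tau$-blind with $\tau\ge5N/2$.

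**4. Growth of the state.** Define linear functions of the state recursively by

$$Z_{(c,\pm)}=\big(x_c^{(1)}+bZ_{e_1}\big)\pm\big(x_c^{(2)}+bZ_{e_2}\big),$$

omitting the terms in $b$ in layer $0$. Induction on the layer, using (9) and $b\le1/6$, gives

$$Z_e(k+1)=aZ_e(k)+y_e(k),\qquad |Z_e(k)|\le3|x(k)|,\qquad Z_{e^*}(0)=b^Nz_{e^*}(\xi).$$

Take $\xi=\gamma(1)$, where $\gamma$ is a path for $e^*$ with $\epsilon=b^Nr/2$. By (13),

$$|Z_{e^*}(\tau;\xi)-Z_{e^*}(\tau;-\xi)|\ge 2a^\tau b^Nr-\epsilon a^\tau=\tfrac32a^\tau b^Nr.$$

One of the initial states $\pm\xi$ thus gives $|x(\tau)|\ge\frac14a^{5N/2}b^Nr=4^Nr/4$. Since $M\le2\cdot4^N$, this is at least $Mr/8$. $\square$

### B. Proof of the synthesis results

*Proof of Proposition 3.* The proof has five steps.

**1. Reduction to scalar channels.** Consider at most $L$ vectors, each with an entry of modulus at least $\theta$. A uniform random point of the cube $\{|h|\le1\}$ has inner product of modulus less than $\theta/(2L)$ with any one of them with probability at most $1/(2L)$. So some point of the cube avoids all these events.

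Each $B_{ij}$ with $j\in\mathcal N_i$ has an entry of modulus at least $1/L^2$. Applying the observation to rows of these matrices gives vectors $h_j$ with $|h_j|\le1$ and $|B_{ij}h_j|\ge1/(2L^3)$ for all receivers $i$ of $j$. Applying it to the vectors $B_{ij}h_j$ gives $g_i$ with $|g_i|\le1$ such that

$$1/\Lambda\le|b_{ij}|\le\Lambda,\qquad b_{ij}=g_i^\top B_{ij}h_j,\quad j\in\mathcal N_i.$$

We set $u_j=v_j+t_jh_j$, with a scalar $t_j$ to be chosen. Then

$$g_i^\top\psi_i=\sum_{j\in\mathcal N_i}Y_{ij}+g_i^\top w_i,\qquad Y_{ij}=\alpha_{ij}+b_{ij}t_j.$$

Here $\alpha_{ij}=g_i^\top(A_{ij}x_j+B_{ij}v_j)$ is known to $j$. Moreover, $|\alpha_{ij}|\le\Lambda\rho_j$ and $|g_i^\top w_i|\le\Lambda|w_i|$.

**2. Allocation of digits.** Put

$$P=L^2,\qquad Q=(2L+1)P,\qquad q=2^{L+3}L\Lambda^2/\eta .$$

Colour the subsystems by residues modulo $P$, so that distinct receivers of the same subsystem have distinct colours. A greedy colouring works, since each subsystem conflicts with at most $L(L-1)$ others. For each $i$, number its neighbours by distinct integers $p_{ij}\in\{1,\dots,L\}$.

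A *level* is an integer $l$, and it stands for the amplitude $q^l$. It *belongs* to $i$ if $l$ is congruent to the colour of $i$. *Slot* $s\in\mathbb Z$ consists of the levels $sQ,\dots,sQ+Q-1$. Exactly $2L+1$ levels of each slot belong to each subsystem.

Let $r(s)=q^{(s+2)Q}$. Fix an integer $W$ and a map $G:\{0,1\}^W\to[-1,1]^D$ whose image is within distance $\eta q^{-Q}$ of every point of that cube.

**3. Encoding.** Sender $j$ forms bits $\beta_j(s)$, $s\in\mathbb Z$. If $\rho_j=0$, all bits are zero and $t_j=0$.

Otherwise, define $l_j$ by $q^{l_j-1}<\rho_j\le q^{l_j}$. Let $s_j$ be the highest slot all of whose levels are at most $l_j-2$. Then $\rho_j\le r(s_j)\le q^Q\rho_j$. Set $\beta_j(s_j)=1$, and choose the next $W$ bits so that

$$\big|r(s_j)\,G\big(\beta_j(s_j-1),\dots,\beta_j(s_j-W)\big)-z_j\big|\le\eta\rho_j.\tag{14}$$

All other bits are zero. For a level $l$ in slot $s$, put $\phi_{ij}(l)=2^{-p_{ij}}\beta_j(s)$.

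Define $t_j=\sum_{l\le l_j-2}t_{j,l}$, choosing the terms in decreasing order of $l$. Level $l$ belongs to at most one receiver $i$ of $j$. If there is none, set $t_{j,l}=0$. Otherwise choose $|t_{j,l}|\le\Lambda q^l/2$ so that

$$q^{-l}\Big(\alpha_{ij}+b_{ij}\sum_{l'=l}^{l_j-2}t_{j,l'}\Big)\equiv\phi_{ij}(l)\pmod 1.$$

This is possible because $|b_{ij}|\ge1/\Lambda$. We obtain $|t_j|\le\Lambda q^{l_j-2}\le\eta\rho_j$, which is the first inequality in (6).

For every level $l\notin\{l_j-1,l_j\}$ belonging to a receiver $i$,

$$\operatorname{dist}\big(q^{-l}Y_{ij}-\phi_{ij}(l),\,\mathbb Z\big)\le\Lambda^2/q.\tag{15}$$

Indeed, if $l\le l_j-2$, the later terms change $Y_{ij}$ by at most $\Lambda^2q^{l-1}$. If $l\ge l_j+1$, then $\phi_{ij}(l)=0$ and $|Y_{ij}|\le\Lambda^2q^{l_j}$. When $\rho_j=0$, (15) holds at all levels.

At most one of $l_j-1$ and $l_j$ belongs to $i$. Hence (15) holds simultaneously for all $j\in\mathcal N_i$ at all levels of $i$, with at most $L$ exceptions.

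**4. Decoding.** At each of its levels $l$, receiver $i$ rounds $q^{-l}g_i^\top\psi_i$ to a nearest multiple of $2^{-L}$ and reduces it modulo $1$. The $p_{ij}$-th binary digit of the result is a vote for the bit of $j$. Let $\hat\beta_{ij}(s)$ be the majority of the $2L+1$ votes in slot $s$.

Call slot $s$ *clean* if $q^{sQ}\ge q|w_i|$. At a non-exceptional level of a clean slot, $q^{-l}g_i^\top\psi_i$ differs modulo $1$ from $\sum_j2^{-p_{ij}}\beta_j(s)$ by at most

$$(L\Lambda^2+\Lambda)/q\le2^{-L-2}.$$

These votes are correct, so $\hat\beta_{ij}(s)=\beta_j(s)$ in every clean slot. In particular, $\hat\beta_{ij}(s)=0$ for all large $s$.

If all decoded bits vanish, set $\hat z_{ij}=0$. Otherwise let $\hat s$ be the highest slot with decoded bit $1$, and set

$$\hat z_{ij}=r(\hat s)\,G\big(\hat\beta_{ij}(\hat s-1),\dots,\hat\beta_{ij}(\hat s-W)\big).$$

**5. Error bound.** If $\rho_j>0$ and slot $s_j-W$ is clean, all higher slots are clean too. Then (14) gives $|\hat z_{ij}-z_j|\le\eta\rho_j$.

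In the remaining case, put $C'=q^{(W+2)Q+1}$. Either $\rho_j=0$ or $r(s_j)\le C'|w_i|$, so $|z_j|\le C'|w_i|$. If $\hat s$ exists and is not clean, then $r(\hat s)\le C'|w_i|$. If it is clean, then $\beta_j(\hat s)=1$, so $\rho_j>0$ and $\hat s\le s_j$, and the same bound holds. Thus $|\hat z_{ij}|\le C'|w_i|$, and (6) follows with $C_\eta=2C'$. $\square$

*Proof of Proposition 4.* At time $k$, subsystem $i$ holds a table of estimates of all $\xi_o$ with $d(o,i)\le k$. Initially the table contains only $\xi_i$. The subsystem evaluates block $i$ of $\pi_k$ on its table to obtain $v_i(k)$. It then applies the encoder of Proposition 3, with the table, padded by zeros to dimension $D_T$, as its message.

At time $k+1$ it decodes (2). For each $o$ with $d(o,i)=k+1$, it copies the estimate of $\xi_o$ from the decoded table of a fixed neighbour $j$ with $d(o,j)=k$. This controller is decentralised.

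Let $e(k)$ be the largest error in any table, so that $e(0)=0$. Let $E(k)=|x(k)-x^\pi(k;\xi)|$, $U(k)=|u(k)-\pi_k(\xi)|$ and $\rho(k)=\max_j\rho_j(k)$. The constants $K_1,\dots,K_4\ge1$ below depend only on $(L,T,\Gamma)$. Lipschitz continuity gives $|x^\pi(k;\xi)|\le K_1|\xi|$. By (6),

$$
\begin{aligned}
\rho(k)&\le(K_1+\Gamma)|\xi|+E(k)+\Gamma e(k),\\
U(k)&\le\Gamma e(k)+\eta\rho(k),\\
e(k+1)&\le e(k)+\eta\rho(k)+C_\eta\|w\|,\\
E(k+1)&\le\Lambda\big(E(k)+U(k)+\|w\|\big).
\end{aligned}
$$

Iterating with $\eta\le1$ gives $\rho(k)\le K_2(E(0)+|\xi|+C_\eta\|w\|)$ for $k<T$. Inserting this into the second and third inequalities yields

$$U(k)\le K_3\big(\eta E(0)+\eta|\xi|+C_\eta\|w\|\big).$$

By the fourth inequality, both $E(k)$ and $U(k)$ are then at most

$$\Lambda^TE(0)+K_4\big(\eta E(0)+\eta|\xi|+C_\eta\|w\|\big).$$

Choosing $\eta=\epsilon/K_4$ proves (7). $\square$

*Proof of Proposition 5.* We extend $\pi^0$ by a signed form of the Lovász extension [23]. For $t>0$, let $\sigma_t(\xi)\in\Sigma$ have entry $\operatorname{sign}\xi^{(l)}$ where $|\xi^{(l)}|>t$, and zero elsewhere. Then $\xi=\int_0^\infty\sigma_t(\xi)\,dt$. Define

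$$\pi_k(\xi)=\int_0^\infty\pi^0_k(\sigma_t(\xi))\,dt .$$

The integrand vanishes for $t\ge|\xi|$. Thresholding acts entrywise, so $\pi$ is a cone policy. A given entry of $\sigma_t(\xi)$ differs from that of $\sigma_t(\xi')$ on a set of $t$ of measure at most $|\xi-\xi'|$. Hence $\pi_k$ is $2\gamma D_T$-Lipschitz.

By superposition, the linearised trajectory under $\pi$ satisfies $|x^{\rm lin}(T;\xi)|\le\vartheta|\xi|$. Assumption 1-(iii) and induction on $k\le T$ give

$$|x^\pi(k;\xi)-x^{\rm lin}(k;\xi)|\le K|\xi|^2,$$

where $K>0$ depends only on $(L,T,\gamma)$. The difference is zero for linear $f_i$.

Let $\epsilon=(\nu^T-\vartheta)/2$ and $r_{\rm f}=\epsilon/K$. Apply Proposition 4 with $\xi=x(0)$, call its constant $C_1$, and restart every $T$ steps. For $|x(0)|\le r_{\rm f}$,

$$|x(T)|\le\nu^T|x(0)|+C_1\|w\|.$$

For $k<T$ we also have $|\zeta(k)|\le K'|x(0)|+C_1\|w\|$, with $K'$ depending only on $(L,T,\gamma)$. If $\|w\|\le w_{\rm f}=(1-\nu^T)r_{\rm f}/C_1$, then $|x(T)|\le r_{\rm f}$. The estimates can thus be iterated, which gives (8). For linear $f_i$ they hold without restrictions on $x(0)$ and $w$. $\square$

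*Proof of Corollary 6.* Proposition 5 shows that (b) implies (a). Conversely, a decentralised controller is a distributed one, so (a) gives (3) on $\{|x|\le r\}$ with $c_0=C$ and $\lambda=\mu$. By (10), (b) holds with $\gamma=C$ and any $T$ such that $C\mu^T\le1/2$. $\square$
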